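# Sequential Decision Making with Non-Euclidean and Non-Additive Outcomes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player chooses one of $m$ actions in each of $T$ rounds and is paid a function of the resulting outcomes. Azar, Feige, Feldman and Tennenholtz proposed comparing the player with the best action in the worst of a collection of *excuse blocks*. They matched this benchmark for quasiconcave Lipschitz functions of an average of Euclidean vectors. We show that when the blocks form a binary tree, neither the geometry nor the averaging is needed.

For outcomes fixed in advance, a randomized player can arrange that all but an expected $O(m/\log T)$ fraction of the rounds lie in blocks throughout which it played the action that turns out to be best for that block, whatever "best" means. This gives expected regret $O(m/\log T)$ per round against pure strategies. The bound holds for quasiconcave Lipschitz functions of bounded vectors in every norm and dimension, and for bounded subadditive costs such as the growth rate of a matrix product. We prove a matching lower bound, so the minimax regret over all norms is $\Theta(\min\{1,m/\log T\})$. The dependence on $T$ is optimal already for $2\times2$ matrices, even if every interval is an excuse block.

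A variant of the construction answers an open question of Azar et al. Their $\Omega(T^{3/4})$ bound on expected total regret holds with three actions in the Euclidean plane.

**Keywords:** expert; bandit; vector outcome; excuse block; subadditive cost

## 1. INTRODUCTION

A player faces $m\ge2$ actions over $T\ge 2$ rounds, where $T$ is a power of two. Action $i$ has an outcome $O_{i,t}$ in round $t$, and all outcomes are fixed before play begins. In each round the player picks an action, possibly at random, collects its outcome, and is then shown the outcomes of all actions in that round. Its payoff is a known function of the $T$ outcomes that it collected.

Azar, Feige, Feldman and Tennenholtz [2] studied outcomes in the Euclidean unit ball, with a payoff that is a quasiconcave Lipschitz function $f$ of their average. They showed that the player cannot compete with the best single action. It can, however, do nearly as well as the best action does in the worst of $\sqrt T$ consecutive blocks of rounds. Their strategy steers the average towards a convex set, as in Blackwell's theorem [3]. We ask whether a guarantee of this kind depends on having a space in which one can steer.

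Two examples show why this matters. The first is a wholesaler who deals in $d$ products, and whose actions are trading policies. An outcome records the change in cash and in each stock, and its natural size is the volume traded, an $\ell_1$ norm. A reasonable payoff is cash minus unmatched stock:

$$f(v)=v_0-\sum_{j=1}^{d}|v_j|. \tag{1}$$

The Euclidean Lipschitz constant of $f$ is $\sqrt{d+1}$, so the bound of [2] is vacuous once $d\ge\sqrt T$.

The second is an operator who switches among controllers of a time-varying linear system. An outcome is a matrix, and the operator wants the product of the matrices to grow slowly. Here order matters, and there is no average to steer.

We give one strategy that handles both examples, and prove that its regret is optimal at this level of generality.

### 1.1 Restrictions on the value function

A *score* is a function $F$ from nonempty finite sequences of outcomes to $[-1,1]$. We require only that a sequence assembled mostly from good pieces is nearly good.

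**Definition 1.** A score is *composable* if the following holds for every $\gamma\le1$ and $\epsilon\in[0,1]$. Whenever disjoint intervals, each of score at least $\gamma$, cover all but an $\epsilon$ fraction of a sequence, the sequence has score at least $\gamma-2\epsilon$.

There are two main families of composable scores.

*Vector outcomes in any norm.* The outcomes lie in the unit ball of a normed space, and $F$ is $f$ applied to their average. Here $f$ is quasiconcave and 1-Lipschitz in that norm, with $f(0)=0$. By quasiconcavity, the average over the covered rounds has value at least $\gamma$. The overall average is within distance $2\epsilon$ of it.

*Subadditive costs.* Let $C$ satisfy $C(uv)\le C(u)+C(v)$ and $|C(u)|\le|u|$, where $uv$ is concatenation and $|u|$ is length. Put $F(u)=-C(u)/|u|$. A sequence as in Definition 1 has score at least $(1-\epsilon)\gamma-\epsilon\ge\gamma-2\epsilon$. An example is

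$$F(A_1,\dots,A_n)=-\tfrac1n\ln\|A_n\cdots A_1\|, \tag{2}$$

for nonnegative matrices with row sums in $[1/e,e]$ and the maximum row sum norm. One may instead take any operator norm and matrices with $\|A\|,\|A^{-1}\|\le e$.

### 1.2 Excuse blocks

Following [2], a collection $\mathcal B$ of intervals of rounds defines the benchmark

$$g=\min_{B\in\mathcal B}\ \max_i\ F\big((O_{i,t})_{t\in B}\big).$$

The *regret* of a strategy is $g$ minus the expected score of its outcomes. Thus regret is measured per round, and the comparison class consists of pure strategies. Mixed strategies are treated in Section 5.

A *dyadic block* is a set of rounds of the form $\{(n-1)2^h+1,\dots,n2^h\}$. The blocks of one length form a *level*, and all $\log_2T+1$ levels together are the *binary tree blocks*. In Euclidean space one level suffices, and the whole tree does not improve the exponent of the regret [2]. In other norms one level is not enough.

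**Example 1.** Let $f$ be as in (1). A *bet* on an interval $W$ of even length has a coordinate vector $e_W$ of its own and an independent uniform sign $\sigma_W$. It is the sequence

$$G_W(t)=\begin{cases}\tfrac12e_W&\text{in the first half of }W,\\[2pt] \tfrac12(\sigma_We_0-e_W)&\text{in the second half of }W.\end{cases}$$

If $W$ is a single round, we put $G_W(t)=\frac14\sigma_We_0$. In both cases the bet sums to $\frac14\sigma_W|W|e_0$. Given a family of bets, define

$$\phi(v)=v_0+\sum_W\sigma_Wv_W,\qquad\text{so that } f(v)\le\phi(v).$$

Once $\sigma_W$ has been revealed, $\phi(G_W(t))=0$. Until then, $\phi(G_W(t))$ is a fixed multiple of $\sigma_W$. So *taking part in a bet contributes zero to the player's expected value of $\phi$*.

Now fix one level, and let two actions have outcomes $G_W(t)$ and $-G_W(t)$ on each of its blocks $W$. Then $g=1/4$, while every strategy has expected value at most $0$.

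### 1.3 Main theorem

Our upper bounds come from a statement that does not mention outcomes. Suppose that every dyadic block has a nonempty set of *good* actions. Call a round *covered* if it lies in a dyadic block throughout which the player used a single action that is good for that block.

**THEOREM 1.** *Suppose that the sets of good actions are arbitrary, are fixed in advance, and are revealed only when their blocks end. There is a randomized polynomial time strategy under which the expected fraction of uncovered rounds is $O(m/\log T)$.*

No relation is assumed between the good actions of different blocks. Theorem 1 gives the positive half of our main result.

**THEOREM 2.** *Let $\mathcal B$ consist of any $k$ consecutive levels of the binary tree.*

*(a) For every composable score there is a strategy with regret $O(\min\{1,m/k\})$. The implied constant is absolute.*

*(b) If $m\ge3$, every strategy has regret at least $2^{-9}\min\{1,m/k\}$ on some instance with value function (1) and outcomes in an $\ell_1$ unit ball of dimension at most $2T$.*

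Hence what matters is the number of scales at which the player may offer an excuse. The lengths of the blocks are irrelevant. For instance, the blocks of length at least $\sqrt T$ give the same rate as the whole tree. The next theorem shows that admitting all intervals does not improve the dependence on $T$.

**THEOREM 3.** *Let $\mathcal B$ contain all intervals. In the worst case, every strategy has regret*

*(a) $\Omega(1/\log T)$ with two actions, value function (1) and outcomes in the $\ell_1$ unit ball of dimension $T+1$;*

*(b) $\Omega(1/\log T)$ with two actions, score (2) and nonnegative $2\times2$ matrices;*

*(c) $\Omega(T^{-1/4})$ with three actions, $f(v)=-\|v\|_2$ and outcomes in the Euclidean unit disc.*

Removing blocks can only raise $g$, so these bounds hold for every nonempty collection of intervals. In particular, for binary tree blocks and every $m\ge2$, the minimax regret over all norms and dimensions is

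$$\Theta\left(\min\left\{1,\frac{m}{\log T}\right\}\right),$$

and the same is true over all composable scores. It vanishes exactly when $m=o(\log T)$. In Euclidean space, of course, the $\tilde O(T^{-1/4})$ bound of [2] is much smaller.

Part (c) settles the first open question of [2], which asks whether its $\Omega(T^{3/4})$ lower bounds on total regret survive when the dimension and the number of actions are constant. In expectation they do, for all four collections in Section 3 of that paper.

### 1.4 Related work

The model and the benchmark are from [2]. Our bet is a variant of Example 2 of that paper, and giving each block fresh coordinates follows its Theorem 8.

Other work on vector outcomes includes global cost functions [6], approachability in unknown games [11] and opportunistic approachability [12]. These guarantees depend on the geometry or the dimension of the outcome space. For the maximum of finitely many objectives, the dependence on their number is logarithmic [9]. Rakhlin, Sridharan and Tewari [16] show that martingale convergence in the outcome space is necessary for Blackwell approachability in general. This does not conflict with Theorem 2, which compares with pure strategies, or with Section 5, where the player does not sample.

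The closest techniques come from selective prediction. Drucker [5] showed that the average of an arbitrary sequence can be predicted over a window of random scale, and Feige, Koren and Tennenholtz [7] proved a related local repetition lemma. Qiao and Valiant extended such prediction to concatenation-concave statistics [14], and combined a random scale with exponential weights [15]. Applied to the deficits defined below, the latter method proves Theorem 1 with an extra factor $\log\log T$. We use it for bandit feedback in Section 4.

For the optimal rate we use a different strategy, which abandons an action according to its losses rather than at a preset time. Its heavy-tailed stopping thresholds are in the spirit of the restart schedules of Luby, Sinclair and Zuckerman [10].

Averaging over the levels of a tree, as in Section 5, is an idea from work on swap regret and calibration [4, 8, 13].

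## 2. BINARY TREE EXCUSE BLOCKS

This section proves Theorem 1 and Theorem 2(a). Write $T=2^H$, and assume $H\ge2$. The interval $(s,t]$ consists of rounds $s+1,\dots,t$.

The *deficit* $\ell_i(I)$ of action $i$ on an interval $I$ is the number of rounds of $I$ that lie in no dyadic block $J\subseteq I$ for which $i$ is good. It is known when $I$ ends. Appending a round to $I$ raises it by at most one, but may lower it by any amount.

**The strategy.** Play is divided into *runs*. When a run starts in round $v$, the player draws an integer $j\ge0$ with probability $2^{-j-1}$. It then plays an action $a(v,j)$ until the deficit of this action on the run reaches $2^j$, or the rounds are exhausted. The next run starts immediately. Let $R(v,j)$ be the set of rounds in such a run.

To define $a(v,j)$, let $p_v$ be the unconditional probability that a run starts in round $v$. Give that round *weight* $w_v=Hp_v$. Write $w(I)=\sum_{v\in I}w_v$, and let $M$ be the total weight. A *$j$-atom* is a minimal dyadic block of weight at least $2^j$. We let $a(v,j)$ be the lowest-numbered good action of the last $j$-atom that ends before round $v$, or action 1 if there is no such atom.

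This definition is not circular. The action $a(v,j)$ depends only on weights and good actions before round $v$. Also $p_1=1$, and $p_v$ is the sum of $p_u2^{-j-1}$ over the runs $R(u,j)$ that end in round $v-1$. Only runs with $j\le H$ can end early, so the player can compute $p_v$ in polynomial time. The weights, the atoms and the sets $R(v,j)$ do not depend on the player's coins.

The analysis goes as follows. The expected loss is at most $M$. If $M$ is large, then at most scales $j$ there are many occasions on which an action is good on a $j$-atom and builds up deficit $2^j$ soon afterwards. Each occasion makes a certain counter oscillate by an amount proportional to $2^j$. There are only $2m$ counters, and each has a budget of $O(T)$ for all scales together.

**LEMMA 1.** *The expected number of uncovered rounds is at most $M$. Moreover,*

$$\sum_{v,j}w_v\,2^{-j}\,w(R(v,j))=2HM. \tag{3}$$

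PROOF. A run with parameter $j$ leaves at most $\min\{2^j,T\}$ rounds uncovered. The mean of this quantity over $j$ is $H/2+1\le H$, and the expected number of runs is $M/H$.

Every round $u$ lies in exactly one run, so $\sum_{v,j}p_v2^{-j-1}\mathbf 1[u\in R(v,j)]=1$. Multiply by $2Hw_u$ and sum over $u$ to obtain (3). □

**LEMMA 2.** *Let $N_j$ be the number of $j$-atoms. If $M\ge H\sqrt T$, then*

$$\sum_{j\ge0}2^j\max\{N_j-1,0\}\ \ge\ \frac{HM}{12}-T.$$

PROOF. For a block $J$ of length at least two, let $\mu_J$ be the weight of its lighter half. The blocks of weight at least $2^j$ form a subtree whose leaves are the $j$-atoms. So $\max\{N_j-1,0\}$ is the number of blocks with $\mu_J\ge2^j$. The left side of the lemma therefore equals

$$\sum_J\ \sum_{j\ge0:\,2^j\le\mu_J}2^j\ \ge\ \sum_J(\mu_J-1)\ \ge\ \sum_J\mu_J-T.$$

Choose a round $v$ with probability $w_v/M$. Each probability is at most $H/M\le T^{-1/2}$, so $v$ has entropy at least $H/2$ bits. By the chain rule, this entropy is

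$$\sum_{J:\,w(J)>0}\frac{w(J)}M\,h\!\left(\frac{\mu_J}{w(J)}\right),$$

where $h$ is binary entropy. Gibbs' inequality against the distribution $(1/8,7/8)$ gives $h(q)\le3q+1/4$. Since $\sum_Jw(J)=HM$, we get $H/2\le 3\sum_J\mu_J/M+H/4$. Thus $\sum_J\mu_J\ge HM/12$. □

We next construct the counters.

**LEMMA 3.** *For every action $i$ there are functions $P_i,Q_i$ on $\{0,\dots,T\}$ with the following properties.*

*(i) Each increases by at most one per step.*

*(ii) If $i$ is good for the dyadic block $(s,t]$, then $P_i(t)\le P_i(s)$ and $Q_i(t)\le Q_i(s)$.*

*(iii) If $\ell_i((s,t])\ge\Delta>0$, then one of them increases by at least $\Delta/2$ from some time in $[s,t]$ to a later time in $[s,t]$.*

PROOF. Let $J(v)$ be the smallest dyadic block that contains round $v$ and for which $i$ is good, if there is one. Define

$$\mathcal P(t)=\{v\le t: J(v)\text{ does not exist, or ends after round }t\},$$
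$$\mathcal Q(t)=\{v>t: J(v)\text{ exists and contains round }t\}.$$

Both sets are empty for $t=0$. Put $P_i(t)=|\mathcal P(t)|$ and $Q_i(t)=-|\mathcal Q(t)|$.

Property (i) holds because $\mathcal P(t+1)\subseteq\mathcal P(t)\cup\{t+1\}$ and $\mathcal Q(t)\subseteq\mathcal Q(t+1)\cup\{t+1\}$.

In (ii), every $v\in(s,t]$ has $J(v)\subseteq(s,t]$. Hence $\mathcal P(t)\subseteq\mathcal P(s)$ and $\mathcal Q(s)\subseteq\mathcal Q(t)$.

In (iii), every round counted by the deficit lies in $Y=\mathcal P(t)\cap(s,t]$ or in $Z=\mathcal Q(s)\cap(s,t]$. So one of these sets has at least $\Delta/2$ elements.

Suppose it is $Y$. Let $y=\min Y$, and take $v\in\mathcal P(y-1)$. If $J(v)$ exists, then it contains $y$, hence contains $J(y)$, and so ends after $t$. In either case $v\in\mathcal P(t)$. Therefore $P_i(t)\ge P_i(y-1)+|Y|$.

Suppose it is $Z$. Let $z=\max Z$, and take $v\in\mathcal Q(z)$. Then $J(v)$ contains $J(z)$, which contains round $s$. So $v\in\mathcal Q(s)$. Therefore $Q_i(z)\ge Q_i(s)+|Z|$. □

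Fix $\kappa>0$. A *valley of order $j$* of a function $X$ on $\{0,\dots,T\}$ is an interval of times $[a,c]$ such that

$$\min\{X(a),X(c)\}\ \ge\ \min_{[a,c]}X+\kappa2^j.$$

Valleys of different orders may be nested. Counting level crossings shows that they nevertheless share one budget.

**LEMMA 4.** *Let $X$ increase by at most one per step. Consider a family of valleys in which any two of the same order share at most an endpoint. Then the sum of $2^j$ over the family is at most $2T/\kappa$.*

PROOF. Say that a valley of order $j$ with minimum value $\mu$ *claims* the real numbers $y\in(\mu+\kappa2^{j-1},\mu+\kappa2^j]$.

Fix $y$. To a valley that claims $y$, associate the maximal interval $I$ of times on which $X<y$ that contains the first minimizer of the valley. This interval lies strictly inside the valley, and $\min_IX=\mu$. So $I$ and $y$ determine $j$, and then they determine the valley. Moreover, $I$ is followed by a step with $X(t)<y\le X(t+1)$.

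Hence the number of valleys that claim $y$ is at most the number of such steps. Integrating over $y$ gives

$$\sum\kappa2^{j-1}\ \le\ \sum_t\max\{X(t+1)-X(t),0\}\ \le\ T. \qquad\square$$

PROOF OF THEOREM 1. Let $K=48$ and $\kappa=1/(4K)$. If $H<96K$, the theorem is trivial. Otherwise, by Lemma 1, it suffices to show that $M=O(mT/H)$. Since $H\sqrt T=O(T/H)$, we may assume $M\ge H\sqrt T$.

List the $j$-atoms in order of time as $A_{j,1},\dots,A_{j,N_j}$. Consider the pairs $(j,n)$ with $2\le n\le N_j$, and give such a pair *size* $2^j$. By Lemma 2, their total size is at least $HM/12-T$. We discard two kinds of pairs.

- Discard $(j,n)$ if $w(R(v,j))\ge K2^j$ for every $v\in A_{j,n}$. Such a pair accounts for at least $K2^j$ on the left side of (3), and different pairs account for different terms. These pairs have total size at most $2HM/K=HM/24$.
- Discard $(j,n)$ if $n>N_j-K$. Atoms exist only when $2^j\le M$, so these pairs have total size at most $2KM$.

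For each $j$, keep only the residue class of $n$ modulo $K+2$ that contains the most remaining pairs. The kept pairs have total size at least

$$\frac{HM/24-T-2KM}{K+2}. \tag{4}$$

Consider the $2m$ functions $P_i(t)-\kappa w((0,t])$ and $Q_i(t)-\kappa w((0,t])$. Each increases by at most one per step. We claim that every kept pair $(j,n)$ yields a valley of order $j$ in one of them.

Choose $v\in A_{j,n}$ with $w(R(v,j))<K2^j$, and let $i=a(v,j)$. This action is good for $A_{j,n-1}$. By Lemma 3(ii), both functions of action $i$ fall by at least $\kappa2^j$ across that atom.

The run $R(v,j)$ is too light to contain all of $A_{j,n+1},\dots,A_{j,n+K}$. So it stops before the last round of $A_{j,n+K}$, which means that its deficit reached $2^j$. By Lemma 3(iii), one of the two functions rises within the run by at least

$$2^{j-1}-\kappa K2^j=2^{j-2}\ge\kappa2^j.$$

The fall and the later rise form a valley of order $j$, located between the start of $A_{j,n-1}$ and the end of $A_{j,n+K}$. This proves the claim.

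By the choice of residue classes, valleys of the same order share at most an endpoint. Lemma 4 now bounds (4) by $2m\cdot2T/\kappa=16KmT$. Since $H\ge96K$, we have $2KM\le HM/48$. Hence

$$\frac{HM}{48}\le T+16K(K+2)\,mT, \tag{5}$$

and $M=O(mT/H)$. □

PROOF OF THEOREM 2(a). The regret is always at most 2, so assume $k\ge2$. Call an action good for a block if it has the highest score there. Treat each shortest block of $\mathcal B$ as a single step, and apply Theorem 1 separately inside each longest block, with $H=k-1$.

The maximal blocks of $\mathcal B$ throughout which the player used one good action are disjoint, and the player's score on each is at least $g$. They miss a fraction $\epsilon$ of the rounds, where $\mathbb E\,\epsilon=O(m/k)$. By composability, the player's score is at least $g-2\epsilon$. □

*Remark.* For vector outcomes, boundedness and continuity serve only to pay for the uncovered rounds. For any quasiconcave $f$ and any vectors, the player's average over the covered rounds has value at least $g$.

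## 3. LOWER BOUNDS

In each proof we construct a distribution over instances that does not depend on the player. It suffices to bound the expected regret under this distribution.

Example 1 occupies two actions all the time in order to serve one level. To serve many levels with few actions, we confine the bet of a block to a small part of it.

PROOF OF THEOREM 2(b). Let $D=\lfloor(m-1)/2\rfloor\ge m/4$. Let $r$ be the least positive integer with $2^r\ge2k/D$, and put $\theta=2^{-r-4}$.

*Windows.* The blocks of $\mathcal B$ form a forest of binary trees. The *address* of a block is the sequence of left and right steps from its root. A block is a *window* if it is a leaf, or if the number of right steps at the end of its address is a positive multiple of $r$. The *depth* of a block is the number of windows that strictly contain it. Windows of equal depth are disjoint.

Call a round *deep* if its leaf has depth at least $D$. The ancestor of a random leaf at any given higher level is a window with probability at most $2^{-r}$. So the mean depth of a leaf is at most $k2^{-r}\le D/2$, and at most half of the rounds are deep.

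For a block $J$, let $W(J)$ be the first window met on the path that starts at $J$ and always steps right. It may be $J$ itself. It has the same depth and the same last round as $J$, and $|J|\le2^r|W(J)|$.

*Actions.* One action has outcome $\theta e_0$ in deep rounds and $0$ in the others. For each $q\in\{0,\dots,D-1\}$ there are two actions $q^+$ and $q^-$. On each window $W$ of depth $q$, their outcomes are $s_WG_W(t)$ and $-s_WG_W(t)$, for a stake $s_W\in[0,1]$ defined below. Elsewhere their outcomes are $0$. If an action is left over, its outcomes are all $0$.

Let $J$ have depth $q<D$. A window that strictly contains $J$ has smaller depth. So every window of depth $q$ that meets $J$ lies inside $J$, and $W=W(J)$ is the last of them. Hence the outcomes of $q^+$ on $J$ sum to

$$\left(Z_J+\tfrac14\sigma_Ws_W|W|\right)e_0,$$

where $Z_J$ is determined by windows that end before $W$ begins. We choose the stakes in order of time. Let $s_W$ be the least $s\in[0,1]$ such that

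$$\Big|\,|Z_J|-\tfrac14s|W|\,\Big|\ \ge\ \theta|J|\qquad\text{for all }J\text{ with }W(J)=W.$$

Such an $s$ exists. The blocks in question have total length less than $2^{r+1}|W|$. So the forbidden values of $s|W|/4$ form an open set of measure less than $2^{r+2}\theta|W|=|W|/4$.

*The benchmark.* Whatever $\sigma_W$ is, one of $q^+$ and $q^-$ has value at least $\theta$ on $J$. A block of depth at least $D$ consists of deep rounds, and the first action has value $\theta$ on it. Thus $g\ge\theta$ always.

*The player.* The stake $s_W$, and all outcomes before $\sigma_W$ is revealed, are independent of $\sigma_W$. As in Example 1, the bets contribute zero to the player's expected value of $\phi$. The first action contributes at most $\theta/2$ per round on average. Since $f\le\phi$, the regret is at least $\theta/2=2^{-r-5}$. Finally, $2^r\le\max\{2,4k/D\}\le16\max\{1,k/m\}$. □

For arbitrary intervals we use a different device. A random action suffers a small loss, and then plays double or nothing until it has recovered.

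PROOF OF THEOREM 3. Time is divided into consecutive *episodes*, the last of which may be cut off by the horizon. Each episode has a *victim*, an action chosen uniformly and independently. Let $N$ be the number of episodes that begin.

**(a)** The victim's outcome in the opening round of an episode is $-\frac14e_0$. It then makes bets $\frac12G_W$ on consecutive intervals of lengths $2,4,8,\dots$, and the episode ends with the first bet whose sign is $+1$. Each bet uses the coordinate indexed by its first round. The other action has outcome $0$ throughout the episode.

Before the bet of length $n$, the victim's total is $-\frac n8e_0$, and the bet adds $\frac n8\sigma_We_0$. So a completed episode sums to zero.

Every suffix of a completed episode also has nonnegative value for the victim. Suppose the suffix begins in a bet of length $n$, and contains $\alpha$ rounds of its first half and $\beta$ rounds of its second half. Then $\alpha\le\beta\le n/2$, and this bet contributes $\frac14(\sigma_W\beta-\beta+\alpha)$ to $f$ of the sum. If $\sigma_W=1$, this is nonnegative. Otherwise it is at least $-n/4$, and the later bets add $n/4$.

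Given an interval, take the action that is not the victim in its last round. Its nonzero outcomes on the interval come from completed episodes and at most one suffix of a completed episode. Hence $g\ge0$.

Let $\Phi$ be the sum of $\phi$ over the player's outcomes. Bets contribute zero in expectation, and each opening round contributes $-1/8$. So $\mathbb E\Phi=-\mathbb EN/8$. With $T=2^H$, the length of an episode, truncated at $T$, has mean at most

$$1+\sum_{j\ge1}2^{1-j}\min\{2^j,T\}=2H+3.$$

The truncated lengths of the $N$ episodes sum to at least $T$. By Wald's identity, $\mathbb EN\ge T/(2H+3)$. The regret is therefore at least $1/(16H+24)$.

**(b)** Use the same episodes and signs, and index the two coordinates by $\tau\in\{+1,-1\}$. The outcomes are as follows.

- In an opening round, the victim has $e^{1/4}I$.
- In the first half of a bet, the victim has the diagonal matrix with entries $e^{-\tau/4}$.
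- In the second half of a bet, both actions have the matrix that copies coordinate $\sigma_W$ into both coordinates.
- All other outcomes are the identity $I$.

The norm of a nonnegative matrix is the largest entry of its image of the all-ones vector $\mathbf 1$. The matrices of a non-victim fix $\mathbf 1$, and so does the victim's product over a completed episode. A suffix as in (a) multiplies $\mathbf 1$ by $e^{-\alpha/4}$ or by $e^{(\alpha-n)/4}$, both at most 1. The choice of action made in (a) again gives $g\ge0$.

Now apply the player's matrices to $\mathbf 1$. Let $\Phi_t$ be the sum of $\phi$ that the same choices earn in (a) up to round $t$. By induction, the vector equals $e^{-\Phi_t}\mathbf 1$, except during the first half of a bet, when its coordinate $\sigma_W$ still equals $e^{-\Phi_t}$. So the player's score is at most $\Phi_T/T$. The matrices reveal no more than the vectors of (a), so the same bound follows.

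**(c)** There are now three actions, and non-victims have outcome $0$. Let $L=\lceil T^{1/4}\rceil$. The victim opens with $(-1,0)$, which we call a debt of 1. It then receives independent uniform outcomes $(\pm1,0)$ until its debt is $0$ or $L$. In the first case the episode ends. In the second, it makes the following *trades* until one succeeds.

A price $p$, initially $0$, is shared by all episodes. For a debt $x$, let $n$ be the least even integer that is at least $(32x)^{2/3}T^{1/3}$. Put

$$\delta=\tfrac18\sqrt{n/T},\qquad s=\frac{2x}{n\delta}\le\frac12.$$

The victim receives $s(-p,1)$ for $n/2$ rounds. The price then changes by $\sigma\delta$, for a fresh uniform sign $\sigma$. The victim receives $s(p,-1)$, at the new price, for another $n/2$ rounds. The trade sums to $(\sigma x,0)$, so it clears or doubles the debt.

If a trade is due but does not fit in the remaining rounds, or if $|p|>1/2$ at that moment, we *freeze*. The current episode then lasts until round $T$, with all further outcomes $0$. Thus $|p|\le5/8$ always, and all outcomes lie in the unit disc.

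The price is a martingale. Its final value $p^*$ satisfies $\mathbb E(p^*)^2=\mathbb E\sum\delta^2\le1/64$. So a freeze with $|p|>1/2$ has probability at most $1/16$.

Given an interval, some action is the victim in neither its first round nor its last round. The outcomes of that action sum to zero on the interval. Hence $g=0$.

Let $\psi(v)=v_1+p^*v_2$, so that $f(v)\le\psi(v)/2$. In a trading round, the victim's outcome has $\psi$-value $\pm s(p^*-p)$, where $p$ is the current price. This has conditional mean zero, and so does a step of the random walk. Each opening round costs the player $1/3$ in expectation. The regret is therefore at least $\mathbb EN/(6T)$.

Let $\Lambda$ be the length that an episode would have without freezing or a horizon. It depends only on the episode's own coins. The random walk lasts $L-1$ steps on average and reaches debt $L$ with probability $1/L$. Thus

$$\mathbb E\Lambda\ \le\ L+\frac1L\sum_{j\ge0}2^{-j}\Big((32\cdot2^jL)^{2/3}T^{1/3}+2\Big)=O(T^{1/4}).$$

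Unless there is a freeze with $|p|>1/2$, these lengths sum to at least $T$ over the $N$ episodes. Wald's identity gives $\mathbb EN\cdot\mathbb E\Lambda\ge15T/16$, and the regret is $\Omega(T^{-1/4})$. □

## 4. EXTENSION TO BANDIT FEEDBACK

In the *bandit* setting, the player sees only the outcomes that it collects. This costs at most a factor $O(\log\log T)$, and only a constant factor when $m$ is fixed.

**THEOREM 4.** *For binary tree blocks and every composable score, there is a bandit strategy with regret $O(\min\{m^3,\ m\log\log T\}/\log T)$ as $T\to\infty$.*

PROOF. Suppose first that a target $\gamma\le g$ is given. Call an action good for a block if its score there is at least $\gamma$. Every block has a good action, and the player can compute $\ell_i(I)$ whenever it played $i$ throughout $I$. We give two covering strategies for a tree of large height $H$.

*First strategy.* Use the runs of Section 2, but choose the action of each run uniformly at random. The weights and $a(v,j)$ now appear only in the analysis, and $R(v,j)$ denotes the run that uses action $a(v,j)$. This action is chosen with probability $1/m$, so the left side of (3) is at most $2mHM$. Take $K=48m$. The rest of the proof is unchanged, and (5) gives an expected uncovered fraction $O(m^3/H)$.

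*Second strategy.* Let $\lambda=\lceil2\log_2H\rceil$, and pick $q$ uniformly from $\{1,\dots,\lfloor H/\lambda\rfloor\}$. Divide each block $I$ of length $2^{q\lambda}$ into its $2^\lambda$ sub-blocks $J$ of length $2^{(q-1)\lambda}$. Within $I$, choose one action per sub-block by a fresh copy of Exp3, with losses $\ell_i(J)/|J|$.

On $n$ steps with losses in $[0,1]$ fixed in advance, Exp3 has expected regret $O(\sqrt{nm\ln m})$ [1]. For $n=2^\lambda\ge H^2$, this is $O(m/H)$ per step. Deficits are subadditive, and some action has $\ell_i(I)=0$. Therefore

$$\min_i\sum_{J}\ell_i(J)\ \le\ \sum_i\Big(\sum_{J}\ell_i(J)-\ell_i(I)\Big).$$

Summed over all $I$ and $q$, the right side telescopes to at most $m2^H$. So the expected uncovered fraction is $O(m\lambda/H)$.

*Unknown target.* We lower the target after each failure, as in Theorem 11 of [2]. Let $T=2^H$ and $n=2^{\lfloor H/3\rfloor}$. Let $\epsilon\ge1/H$ be the better of the two guarantees for a tree with $n$ leaves. Divide time into at least $n$ phases, each made of $n$ blocks of length $n$.

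Start with $\gamma=1$. In each phase, run the better strategy independently on each block. Both strategies are well defined even when $\gamma>g$. If more than a $2\epsilon$ fraction of the phase is uncovered, declare a failure and lower $\gamma$ by $\epsilon$.

By Hoeffding's inequality, a phase with $\gamma\le g$ fails with probability at most $e^{-2n\epsilon^2}$. So, except with probability $Te^{-2n\epsilon^2}=o(1/H)$, the target stays above $g-\epsilon$ and at most $\lceil2/\epsilon\rceil$ phases fail. In that event, disjoint blocks of score at least $g-\epsilon$ cover all but a fraction $2\epsilon+\lceil2/\epsilon\rceil/n=O(\epsilon)$ of the rounds. Composability completes the proof. □

## 5. MIXED STRATEGIES AND ADAPTIVE OPPONENTS

The Euclidean theorem of [2] also compares with fixed mixed strategies. In general norms, a player who must choose a single action cannot do this. If two actions have outcomes $\pm e_t$ and $f=-\|\cdot\|_1$, the even mixture has value $0$, while every sequence of actions has value $-1$.

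Suppose instead that the player may *split* a round. It chooses a probability vector $x$ and receives $O_t(x)=\sum_ix_iO_{i,t}$. Define

$$g_{\rm mix}=\min_{B\in\mathcal B}\ \max_x\ f\Big(\frac1{|B|}\sum_{t\in B}O_t(x)\Big).$$

**THEOREM 5.** *Let $\mathcal B$ consist of $k$ consecutive levels. Let the outcomes lie in the unit ball of any normed space, and let $f$ be quasiconcave and 1-Lipschitz. There is a deterministic splitting strategy with value at least $g_{\rm mix}-3\sqrt{m/k}$.*

Since the strategy is deterministic, the bound also holds when an opponent chooses the outcomes adaptively, with $g_{\rm mix}$ computed from the outcomes that actually occur.

PROOF. Let $x_J$ be a best mixed strategy for block $J$, and let $\bar x_t=\frac1k\sum_{J\ni t}x_J$. The average of $O_t(\bar x_t)$ over all rounds is a convex combination of block averages, each of value at least $g_{\rm mix}$. So it too has value at least $g_{\rm mix}$. The player does not know $\bar x_t$ in time, but can approximate it.

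Write $J'$ and $J''$ for the first and second halves of a non-leaf block $J$. Define $b_J=x_J/k$ for a leaf, and $b_J=x_J/k+b_{J''}/2$ otherwise. Then $\|b_J\|_2\le2/k$, and $b_J$ is known when $J$ ends. In round $t$, the player uses the probability vector $x_t$ that is closest in Euclidean distance to

$$y_t=\sum_{J:\ t\in J''}b_{J'}.$$

Let $\chi_J$ equal $1$ on $J'$, $-1$ on $J''$ and $0$ elsewhere. If $t$ lies in the half $J^*$ of $J$, then checking both cases gives

$$\frac{x_J}k-\mathbf 1[t\in J'']\,b_{J'}=b_J-b_{J^*}+\chi_J(t)\Big(b_{J'}-\frac{b_{J''}}2\Big).$$

Sum this along the path from the root to the leaf containing $t$, and add the term of the leaf. We obtain

$$\bar x_t-y_t=b_{\rm root}+\sum_J\chi_J(t)\Big(b_{J'}-\frac{b_{J''}}2\Big).$$

Within each tree, the functions $\chi_J$ are orthogonal to each other and to constants. So the mean of $\|\bar x_t-y_t\|_2^2$ over $t$ is at most $(2/k)^2+(k-1)(3/k)^2\le9/k$.

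Projection onto the simplex does not increase the distance to $\bar x_t$. Hence

$$\|O_t(x_t)-O_t(\bar x_t)\|\le\|x_t-\bar x_t\|_1\le\sqrt m\,\|y_t-\bar x_t\|_2 .$$

Averaging over $t$ and using the Lipschitz condition proves the theorem. □

The proof of Theorem 2(b) applies to splitting players as well, because $\phi$ is linear, and $g_{\rm mix}\ge g$. So for splitting players and binary tree blocks, regret against mixed strategies also vanishes uniformly over all norms exactly when $m=o(\log T)$.

## 6. OPEN QUESTIONS

When all intervals are excuse blocks, our bounds on the minimax regret over all norms are $\Omega(1/\log T)$ and $O(m/\log T)$. We have not determined the dependence on $m$ in this case. Nor do we know whether bandit feedback costs more than a constant factor when $m$ grows.

For mixed comparison strategies, splitting players and $3\le m\le k$, the regret lies between $\Omega(m/k)$ and $O(\sqrt{m/k})$. The counters of Lemma 3 are attached to individual actions, and it is not clear what should replace them for mixtures.
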